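# The Price of Unknown Arrivals in Federated Learning for Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning usually weights each client by its share of all samples. When data arrive as streams, these shares are settled only when training ends. If they are known beforehand, $T$ rounds give optimization error $O(T^{-2})$ on smooth convex losses. We show that this rate can be out of reach when they are not, even if batch sizes vary only by a factor of two, the data are noiseless, and memory is unlimited. With $M$ clients, boundedly many local steps and large batches, the minimax error is $T^{-2/(3-2^{2-M})}$ up to one logarithmic factor. For $M=2,3,4,5,\dots$ the exponents are $1,\frac45,\frac8{11},\frac{16}{23},\dots$, so every additional client has a polynomial cost. We also determine the rate for every number of local steps. Finally, we give an algorithm that stores one batch per client and has error $O(T^{-2/3}+\sqrt{\log T/N})$ on $N$ samples, uniformly in $M$. Neither exponent in this uniform bound can be improved.

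## 1 Introduction

Marfoq et al. (2023) study federated learning when clients keep receiving samples during training and can store only a few of them. Their main theorem bounds the excess risk of a weighted version of FedAvg. The bound is the sum of $O(1/\sqrt T)$, two generalization terms, and a gradient-variability term $\bar\sigma$ that need not vanish as $T$ grows.

Their case study and experiments use the standard objective, in which client $m$ has weight $N_m/N$, its share of the samples collected over the whole horizon. The case study assumes constant arrival rates, so these weights are known at the start. Accelerated stochastic gradient descent then attains the optimal error $O(T^{-2}+N^{-1/2})$. The general model, however, allows the rates to change. The objective then depends on arrivals that have not yet happened. We ask how far the guarantee can be improved by an algorithm that cannot see them.

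**Our contributions.** We determine the optimal dependence on the number of rounds $T$ and of local steps $E$, for every number of clients $M$, up to a factor $O_M(\log T)$. The lower bound holds for all randomized first-order algorithms, with any memory update rule and any sample weights. The matching algorithm trains candidate models for many possible futures and selects one at the end. Local steps do not improve the minimax rate when arrivals are known. Here they give polynomial gains, and about $T^{M-1}$ of them per round are needed to recover $T^{-2}$. We also remove the error floor $\bar\sigma$ at a nearly optimal statistical cost, with constants independent of $M$.

**Paper outline.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the lower bound, the upper bound and the main result. Section 5 considers many clients with minimal memory, and Section 6 concludes. Proofs are in the appendices.

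## 2 Related Work

Marfoq et al. (2023) give a lower bound on the empirical optimization error of their own algorithm under FIFO memory. Later work treats Markovian streams (Huynh et al., 2025), sample admission and retention (Zhao and Liang, 2026), and drifting distributions (Dorn et al., 2026). Dorn et al. prove minimax bounds with known client weights. In our problem the distributions are fixed, and only the weights are uncertain.

With known weights and heterogeneous clients, the optimal round dependence is $T^{-2}$ regardless of local computation (Arjevani and Shamir, 2015; Woodworth et al., 2020). To our knowledge, this was also the best available lower bound for unknown arrivals. For an upper bound, one can restart the method of Lan (2012) with $k$ rounds left. This gives $O(k/T+k^{-2}+\sqrt{T/(kN)})$, hence $O(T^{-2/3}+N^{-1/3})$. A similar balance between delay and optimization appears in Dorn et al. (2026). We show that restarting is polynomially suboptimal for every fixed $M$.

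Madden et al. (2021) bound the error of tracking changing strongly convex functions. Mavrothalassitis et al. (2024) minimize all prefix averages of a sequence of strongly convex functions. In both problems new functions keep appearing, whereas our $M$ functions can be queried from the first round. Giesen et al. (2012) and Bergou et al. (2020) approximate entire solution paths and Pareto fronts, with no gradual disclosure of the weights.

Several of our tools are borrowed. The lower bound uses a chain split between two clients (Arjevani and Shamir, 2015), random hidden directions (Woodworth and Srebro, 2016), and smoothing by infimal convolution (Guzmán and Nemirovski, 2015). Packing caps on a convex surface and covering it by nearest-point projections go back to Dudley (1974). Arya et al. (2012) exploit the trade-off between a cap and its polar. Our first algorithm uses reference-point scalarization (Wierzbicki, 1980). Our second combines the momentum of Allen-Zhu (2017) with recursive gradient differences (Nguyen et al., 2017). The new ingredients are the analysis across time scales and a construction in which one query advances at most one of many chains.

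## 3 Problem Formulation

We use the model of Marfoq et al. (2023), with $M\ge2$ clients and $T$ rounds. Put $r=M-1$ and $L_T=1+\ln T$. In round $t$, client $m$ receives $b_m^{(t)}$ independent samples from $\mathcal P_m$, where
$$b\le b_m^{(t)}\le 2b .$$
The arrival sequence $(b_m^{(t)})$ is fixed before training and does not depend on the samples. The memory capacities $C_m\ge 2b$ are arbitrary and may be infinite.

Let $n^{(t)}$ be the vector of the clients' shares of all samples received through round $t$, with $n^{(0)}$ uniform. Let $n=n^{(T)}$, and let $N$ be the total number of samples. Write $F_m(\theta)=\mathbb E_{z\sim\mathcal P_m}\ell(\theta;z)$ and $F_\beta=\sum_m\beta_mF_m$. The true error of an output $\hat\theta\in\Theta$ is
$$\epsilon_{\rm true}=\mathbb E F_n(\hat\theta)-\min_\Theta F_n .$$

Clients access the loss and their samples only through *queries*. A query at $\theta\in\mathbb R^d$ returns $\ell(\theta;z)$ and $\nabla\ell(\theta;z)$ for every $z$ in the client's memory. In each round, every client updates its memory by any rule and makes at most $E$ adaptive queries. The clients and the server then exchange arbitrary messages.

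Algorithms may be randomized and know $M,T,E,b$. An algorithm is *causal* if its actions in round $t$ depend on the arrival sequence only through rounds $1,\dots,t$. The output is chosen after round $T$, so it may depend on $n$. This class contains the meta-algorithm of Marfoq et al. with $E$ local steps and any causal choice of weights.

## 4 Minimax Error under Unknown Arrivals

### 4.1 General Analysis

We use normalized versions of the assumptions of Marfoq et al., with the gradient bound made explicit.

**Assumption 1** (Domain). $\Theta$ is the Euclidean unit ball of $\mathbb R^d$.

**Assumption 2** (Boundedness). On $\Theta$, $0\le\ell(\cdot\,;z)\le1$ and $\|\nabla\ell(\cdot\,;z)\|\le1$.

**Assumption 3** (Convexity and smoothness). Each $\ell(\cdot\,;z)$ is convex and $1$-smooth on $\mathbb R^d$.

Define $\epsilon^\star=\sup_d\inf_A\sup\epsilon_{\rm true}$. The infimum is over causal algorithms, and the inner supremum is over losses, distributions and arrival sequences. Below, $c,C$ denote positive absolute constants, and $c_M,C_M$ denote positive constants depending only on $M$.

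The samples arriving after round $t$ form at most a fraction $2(T-t)/T$ of the total. Together with the bounds on batch sizes, this gives
$$\frac1{2M}\le n_m^{(t)}\le\frac2M,\qquad \max\Big\{\|n-n^{(t)}\|_\infty,\ \sup_\Theta|F_n-F_{n^{(t)}}|\Big\}\le\frac{2(T-t)}T. \tag{1}$$

Our bounds are stated in terms of the *effective number of rounds*
$$\kappa=\kappa(T,E)=\min\Big\{T,\ \min_{p\in\{2,\dots,M\}}\big(T^pE^2\big)^{1/(3p-2^{p+1-M})}\Big\}. \tag{2}$$

The following informal picture explains (2). At accuracy $\epsilon=K^{-2}$, the $r$-dimensional space of weights splits into cells. Each cell needs its own model, which takes $K$ rounds to train. Along axis $i$, convexity allows about $x_i$ cells of width $\epsilon x_i$. With $k$ rounds left, $n$ is known to within about $k/T=:\epsilon x$. The number of cells still possible is then about
$$I(x)=\prod_{i=1}^r\max\{1,\min\{x_i,\,x/x_i\}\}. \tag{3}$$
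In the remaining time the learner can train $Ek/K$ models. A hard instance must keep $I(x)$ above this budget at every time scale. Axis $i$ contributes growth only for $x\in[x_i,x_i^2]$, so each additional client squares the largest scale that can be reached. The next lemma (proof in Appendix A.1) solves this game exactly.

**Lemma 4.1.** *Let $0<X_0\le X_1$ with $X_1\ge1$, and put*
$$\Gamma(X_0,X_1)=\max_{p\in\{2,\dots,M\}}X_0^{p/2}X_1^{-2^{p-M-1}}.$$

*(i) For all $x_1,\dots,x_r\in(0,\infty]$, some $x\in[X_0,X_1]$ satisfies $I(x)\le\Gamma x/X_0$.*

*(ii) If $\Gamma\ge1$, then $X_0\ge1$ and there are $x_1,\dots,x_r\in[\sqrt{X_0},\sqrt{X_1}]$ such that $I(x)\ge\Gamma x/X_0$ for all $x\in[X_0,X_1]$.*

### 4.2 Bounding the Error from Below

**Theorem 4.2.** *For all $M\ge2$ and $T,E,b\ge1$,*
$$\epsilon^\star\ge\frac{c}{M^2\,4^M\,L_T\,\kappa^2}.$$
*This holds even if every $\mathcal P_m$ is a point mass, all batch sizes lie in $\{b,2b\}$, and client 1 always receives $b$ samples. For fixed $M$, the dimension required is polynomial in $T$ and $E$.*

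The proof (Appendix A.2) attaches a hidden chain of $2K$ directions to each possible value of $n$. A good model must know the last direction of the correct chain. Each chain advances by at most one step per round, and each query advances at most one chain. The arrivals disclose $n$ one bit at a time, so slowly that most early work goes to the wrong chains.

### 4.3 Bounding the Error from Above

The learner does not know the shapes of the cells, and thin cells are easily missed by sampling weights. Algorithm 1 instead samples a reference point for the differences between client losses. Write $\mathbf F=(F_1,\dots,F_M)$ and $Pv=(v_m-v_1)_{m=2}^M$.

> **Algorithm 1: Speculative training**
>
> Set $K=\lfloor\kappa/(96M^2)\rfloor$. If $K<4M$, return $0$.
>
> For each $k\in\{3K,6K,12K,\dots\}$ with $k\le T/(32M^2)$, in decreasing order, use the *window* of rounds $T-2k+1,\dots,T-k$. Set $\beta=n^{(T-2k)}$ and $\zeta=4k/T$. Split the window into slots of $3K$ rounds. In each slot run $E$ *trials* in parallel, each as follows.
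>
> 1. Draw $w$ uniformly from $[-3,3]^r$, independently of everything else.
> 2. In $2K$ rounds, take $K$ accelerated stochastic gradient steps on $H(\theta)=F_\beta(\theta)+\frac\zeta2\|P\mathbf F(\theta)-w\|^2$.
> 3. In $K$ rounds, estimate $\mathbf F$ at the resulting model from fresh samples.
>
> After round $T$, return the model with the smallest estimate of $F_n$.

Call a trial *$\epsilon$-good* if, for every $\theta\in\Theta$,
$$F_n(\theta)-\min_\Theta F_n\le2\epsilon+2\big(H(\theta)-\min_\Theta H\big).$$
Lemma 4.3 (proof in Appendix A.3) shows that the product formula (3) controls every instance.

**Lemma 4.3.** *Fix the loss, the distributions, the arrival sequence and $\epsilon>0$. There are $x_1,\dots,x_r\in(0,\infty]$, common to all windows, such that a trial with parameter $\zeta$ is $\epsilon$-good with probability at least $(12r^2)^{-r}/I(\zeta/\epsilon)$.*

Together with Lemma 4.1(i), this gives the upper bound (proof in Appendix A.4).

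**Theorem 4.4.** *Algorithm 1 is causal, stores only the current batch at each client, and satisfies*
$$\epsilon_{\rm true}\le C_M\Big(\frac1{\kappa^2}+\sqrt{\frac{L_T}{b\kappa}}\Big).$$

### 4.4 Main Result

Theorems 4.2 and 4.4 match once sampling noise is small.

**Theorem 4.5.** *Under Assumptions 1–3, if $b\ge\kappa^3L_T$, then*
$$\frac{c_M}{L_T\,\kappa(T,E)^2}\le\epsilon^\star\le\frac{C_M}{\kappa(T,E)^2}.$$

For $E=1$, the minimum in (2) is attained at $p=2$. For fixed $E$ the rate is therefore $T^{-2/(3-2^{2-M})}$, up to the logarithm.

| Clients | 2 | 3 | 4 | 5 | $M\to\infty$ |
|---|---|---|---|---|---|
| Known arrivals | $T^{-2}$ | $T^{-2}$ | $T^{-2}$ | $T^{-2}$ | $T^{-2}$ |
| Unknown arrivals | $T^{-1}$ | $T^{-4/5}$ | $T^{-8/11}$ | $T^{-16/23}$ | $T^{-2/3}$ |

The other terms of (2) take over as $E$ grows. With three clients, the rate is $(TE)^{-4/5}$ for $E\le T^{1/4}$, then $T^{-6/7}E^{-4/7}$ up to $E=T^2$, and $T^{-2}$ afterwards. In general, $\kappa=T$ exactly when $E\ge T^{M-1}$.

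## 5 Case Study

Marfoq et al. distinguish *historical* clients, which hold static datasets, from *fresh* clients, which store only their latest batch. In the proof of Theorem 4.2, client 1 may be given all its $bT$ samples at the start. The lower bound thus applies to one historical client and $M-1$ fresh clients whose rates vary by a factor of two.

We now consider many fresh clients with arbitrary batch size $b$. The constants and the noise term of Theorem 4.4 are unsatisfactory in this regime. The next result (proof in Appendix B) addresses both.

**Theorem 5.1.** *Under Assumptions 1–3, there is a causal algorithm with $E=1$, storing $b$ samples and $O(1)$ vectors per client, such that for all $M,T,b$,*
$$\epsilon_{\rm true}\le C\Big(T^{-2/3}+\sqrt{L_T/N}\Big).$$

This bound has no error floor and no dependence on the dimension. The term $N^{-1/2}$ is unavoidable already for one-dimensional linear losses (see Agarwal et al., 2012). The exponent $2/3$ is also optimal among bounds uniform in $M$. Indeed, $2/(3-2^{2-M})\le\frac23+2^{1-M}$. With only $M=2+\lceil\log_2L_T\rceil$ clients, Theorem 4.2 therefore gives error at least $T^{-2/3}/\mathrm{polylog}(T)$ for every $b$.

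## 6 Conclusion

When clients are weighted by their sample counts and future arrivals are unknown, the $T^{-1/2}$ term of Marfoq et al. can be improved to $\kappa^{-2}$, and by at most a logarithmic factor beyond that. The obstacle is the late disclosure of the objective, so no memory update rule removes it.

Some questions remain. Our bounds for fixed $M$ differ by a logarithm. They also leave a range of intermediate batch sizes in which neither Theorem 4.4 nor Theorem 5.1 is shown to be tight. Finally, the lower bound uses high dimension and worst-case arrivals, and we have not determined the rates without these features.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.
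- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- S. Arya, G. da Fonseca, D. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.
- E. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.
- Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, A. Gasnikov. Beyond aggregate drift: optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- J. Giesen, J. Müller, S. Laue, S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
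- T.-K. Huynh et al. Streaming federated learning with Markovian data. 2025.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- L. Madden, S. Becker, E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *J. Optim. Theory Appl.*, 2021.
- O. Marfoq, G. Neglia, L. Kameni, R. Vidal. Federated learning for data streams. *AISTATS*, 2023.
- I. Mavrothalassitis, S. Skoulakis, L. Dadi, V. Cevher. Efficient continual finite-sum minimization. *ICLR*, 2024.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- A. Wierzbicki. The use of reference objectives in multiobjective optimization. In *Multiple Criteria Decision Making Theory and Application*, 1980.
- B. Woodworth, K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.
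- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Z. Zhao, B. Liang. Adaptive data admission and retention for streaming federated learning. arXiv:2607.23987, 2026.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Put $\tau_0=\ln X_0$, $\tau_1=\ln X_1\ge0$ and $t_i=\ln x_i$. Then $\ln I(e^t)=\sum_i\rho_i(t)$, where $\rho_i(t)=\max\{0,\min\{t_i,t-t_i\}\}$.

**Part (i).** Clipping $t_i$ to $[0,\tau_1]$ does not change $\rho_i$ on $t\le\tau_1$. So assume $0\le t_1\le\dots\le t_r\le\tau_1$. Let $\gamma$ be the largest number such that
$$\textstyle\sum_i\rho_i(t)\ge\gamma+t-\tau_0\quad\text{for all }t\in[\tau_0,\tau_1]. \tag{4}$$
We must show that $\gamma\le\ln\Gamma$.

Let $q=\#\{i:t_i<\tau_0\}$ and $s_i=\tau_0-\gamma+t_1+\dots+t_i$. For $i>q$, (4) at $t=t_i$ gives $t_i\le s_{i-1}$, so $s_i\le2s_{i-1}$. At $t=\tau_1$ it gives
$$\tau_1\le s_r\le2^{r-q}s_q.$$
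If $q=0$, this says $\gamma\le\tau_0-2^{-r}\tau_1$, which is the term $p=2$ of $\ln\Gamma$.

If $q\ge1$, (4) at $t=\tau_0$ gives $\gamma\le\sum_{i\le q}(\tau_0-t_i)$, so $s_q\le(q+1)\tau_0-2\gamma$. Hence $\gamma\le\frac{q+1}2\tau_0-2^{q-r-1}\tau_1$, which is the term $p=q+1$.

**Part (ii).** Let $\gamma=\ln\Gamma\ge0$. For some $q\in\{1,\dots,r\}$,
$$\tau_1\le2^{r-q}\big((q+1)\tau_0-2\gamma\big). \tag{5}$$
In particular $\tau_0\ge0$. If $q<r$ and $q\tau_0<2\gamma$, replacing $q$ by $q+1$ increases the right side of (5). If $q=r$, then (5) and $\tau_0\le\tau_1$ imply $q\tau_0\ge2\gamma$. So we may assume $q\tau_0\ge2\gamma$.

Put $s=(q+1)\tau_0-2\gamma\ge\tau_0$, and choose
$$t_1=\dots=t_q=\tau_0-\gamma/q,\qquad t_{q+j}=2^{j-1}s\quad(1\le j\le r-q).$$
All $t_i$ are at least $\tau_0/2$. For $t\in[\tau_0,\tau_1]$, the first $q$ functions $\rho_i$ sum to
$$\min\{q\tau_0-\gamma,\ \gamma+q(t-\tau_0)\}\ge\gamma+\min\{s,t\}-\tau_0.$$
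By (5), the others sum to $(t-s)_+$. This proves (4). Finally, replacing any $t_i>\tau_1/2$ by $\tau_1/2$ does not decrease $\rho_i$ on $t\le\tau_1$. ∎

### A.2 Proof of Theorem 4.2

We draw the losses and the arrival sequence independently at random, and bound the average error of an arbitrary causal algorithm.

**Parameters.** Let $\bar E=4^ML_TE$ and $K=\lceil\kappa(T,\bar E)\rceil\le T$. Every exponent of $E$ in (2) is at most $1/2$, so
$$K\le2^{M+1}\sqrt{L_T}\,\kappa(T,E). \tag{6}$$
If $K<T$, then (2) gives $\Gamma(K^3/T,K^2)\ge\bar E$. Lemma 4.1(ii) provides $x_1,\dots,x_r$ with
$$I(kK^2/T)\ge\bar Ek/K\qquad(K\le k<T). \tag{7}$$
If $K=T$, take $x_i=T$, and (7) is vacuous. In both cases $\max\{1,K^2/T\}\le x_i\le K$.

Let $J_i$ be the power of two in $(x_i/2,x_i]$. Put $h_i=\lfloor Tx_i/K^2\rfloor\ge1$ and $\zeta_i=J_ih_i/T$. Then
$$\zeta_i\le1,\qquad \frac{h_i}{TJ_i}\ge\frac1{2K^2}. \tag{8}$$

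**Arrival process.** Draw independent uniform $j_i\in\{0,\dots,J_i-1\}$. If bit $l\ge0$ of $j_i$ equals one, client $i+1$ receives $2b$ samples in the rounds $T-k$ with
$$(2^l-1)h_i\le k<(2^{l+1}-1)h_i.$$
All other batches have size $b$. With $\xi_i=j_ih_i/T\le\zeta_i$, the final weights are proportional to $(1,1+\xi_1,\dots,1+\xi_r)$. Let $\Xi$ be the set of possible vectors $\xi$.

Given the arrivals through round $T-k$, the vector $\xi$ is uniform on a product set. The size of its $i$-th factor is the largest power of two not exceeding $\min\{J_i,1+k/h_i\}$. The product set therefore has size at least
$$4^{-r}I(kK^2/T). \tag{9}$$

**Gates.** Put $S=2K$, $\Delta=1/(1500K^2)$ and $\mu=1/(24SM)$. For $u\in\mathbb R^r$ and $\xi\in\Xi$, define
$$Q(u)=\tfrac12\sum_i\zeta_iu_i^2,\qquad g^\xi=\frac{\xi}{2+\xi_1},\qquad u^\xi_i=g^\xi_i/\zeta_i .$$
Then $\nabla Q(u^\xi)=g^\xi$, and both $u^\xi$ and $g^\xi$ lie in $[0,\frac12]^r$.

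For $\xi\ne\xi'$, some $i$ satisfies $|g_i^\xi-g_i^{\xi'}|\ge2h_i/(9T)$. To see this, take $i=1$ if $\xi_1\neq\xi_1'$, and any differing coordinate otherwise. By (8),
$$Q(u^\xi-u^{\xi'})\ge\frac{2h_i}{81TJ_i}\ge\frac1{81K^2}\ge18\Delta. \tag{10}$$
Say that gate $\xi$ is *open* at $u$ if $Q(u-u^\xi)<2\Delta$. Since $\sqrt Q$ is a norm, at most one gate is open at any point.

**Losses.** The parameter is $\theta=(u,y)$, with one block $y_{\xi,s}\in\mathbb R^{d_0}$ for each $\xi\in\Xi$ and $1\le s\le S$. Draw independent uniform unit vectors $\omega_{\xi,s}\in\mathbb R^{d_0}$, and put $a_{\xi,s}=\sqrt S\langle\omega_{\xi,s},y_{\xi,s}\rangle$. For $0\le s\le S$, let
$$Z_{\xi,s}=\sum_{j=1}^s(-1)^{j-1}a_{\xi,j},\qquad R_{\xi,s}=\mu\sqrt S\sum_{j>s}\|y_{\xi,j}\|,$$
$$A^1_{\xi,s}=(1+\xi_1)\Delta\,(1-Z_{\xi,s}+R_{\xi,s}),\qquad A^2_{\xi,s}=\Delta\,(Z_{\xi,s}+R_{\xi,s}).$$
Client 1 *owns* the odd indices $s$, and client 2 owns the even ones. For $m\in\{1,2\}$, let $f_m$ be the maximum, over all $\xi\in\Xi$, of the following functions:

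- the *mask pieces* $A^m_{\xi,s}(y)+Q(u)-2\Delta$, for every $s$;
- the *gated pieces* $A^m_{\xi,s}(y)+Q(u)-Q(u-u^\xi)$, for every $s$ owned by $m$.

All pieces are convex, because $Q(u)-Q(u-u^\xi)=Q(u^\xi)+\langle g^\xi,u-u^\xi\rangle$. The Moreau envelope
$$\Phi_m(\theta)=\min_{\theta'}\big\{f_m(\theta')+\tfrac12\|\theta-\theta'\|^2\big\}$$
is convex and $1$-smooth. Its gradient is $\theta-\theta'$, where $\theta'$ is the minimizer, called the proximal point. Set
$$\tilde F_1=\Phi_1+\textstyle\sum_iu_i,\qquad\tilde F_2=\Phi_2-u_1,\qquad\tilde F_{i+1}=-u_i\quad(2\le i\le r).$$

The mask pieces with $s=0$ give $f_m\ge-2\Delta$ everywhere, and $f_m(0)\le2\Delta$. Hence $|\Phi_m(0)|\le2\Delta$ and $\|\nabla\Phi_m(0)\|^2\le8\Delta$. On the ball of radius $\sqrt M$ it follows that $\|\nabla\tilde F_m\|\le3\sqrt M$ and $|\tilde F_m|\le4M$.

Let $\mathcal P_m$ be the point mass at $m$, and define
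$$\ell(\theta;m)=\tfrac12+\tilde F_m(\sqrt M\theta)/(8M).$$
Assumptions 1–3 hold. From now on we work in the unscaled variables, where the domain has radius $\sqrt M$. For the realized $\xi$, the excess risk is at least $1/(16M^2)$ times the suboptimality of
$$W_\xi=\tilde F_1+\textstyle\sum_i(1+\xi_i)\tilde F_{i+1}=\Phi_1+(1+\xi_1)\Phi_2-\langle\xi,u\rangle .$$

**Cost of missing the last direction.** Let $y^*$ have blocks $\omega_{\xi,s}/\sqrt S$ on chain $\xi$ and zero blocks elsewhere. Put $u^*=u^\xi+g^\xi$ and $\theta^*=(u^*,y^*)$. Then $\|\theta^*\|^2\le M$.

At $y^*$, the sum $Z_{\xi,s}$ is $1$ for odd $s$ and $0$ for even $s$. So at $(u^\xi,y^*)$ every piece of chain $\xi$ is at most $Q(u^\xi)+2\Delta\mu S$. On the other chains $A^m\le2\Delta$, so by (10) their pieces are at most $Q(u^\xi)$. Therefore
$$\Phi_m(\theta^*)\le Q(u^\xi)+\tfrac12\|g^\xi\|^2+2\Delta\mu S .$$

For a lower bound, keep only client $m$'s last gated piece on chain $\xi$, and drop its term $R\ge0$. The result is affine. Its $y$-part is $B_1=(1+\xi_1)\Delta(1-Z_{\xi,S-1})$ or $B_2=\Delta Z_{\xi,S}$, with slope at most $2\Delta S$. The envelope of an affine function equals that function minus half its squared slope. Thus
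$$\Phi_m(\theta)-\Phi_m(\theta^*)\ge\langle g^\xi,u-u^*\rangle+B_m(y)-2\Delta^2S^2-2\Delta\mu S .$$
The two subtracted terms total at most $\Delta/6$. Sum with weights $1$ and $1+\xi_1$. The terms in $u$ cancel against $-\langle\xi,u-u^*\rangle$, leaving
$$W_\xi(\theta)-W_\xi(\theta^*)\ge(1+\xi_1)\Delta\,(1-a_{\xi,S})-\Delta/2. \tag{11}$$

Call a point *quiet* for $\omega_{\xi,s}$ if $|\langle\omega_{\xi,s},y_{\xi,s}\rangle|\le\mu\|y_{\xi,s}\|$. A feasible point that is quiet for $\omega_{\xi,S}$ has $|a_{\xi,S}|\le\mu\sqrt{SM}\le1/4$. By (11), its suboptimality is at least $\Delta/4$.

**A simulated oracle.** Only the answers for $\Phi_1$ and $\Phi_2$ involve the hidden vectors. Clients 1 and 2 each keep counters $\pi(\xi)$, initially zero. At the end of each round both adopt the larger of their two counters for every $\xi$. Let $f_m^\pi\le f_m$ be the maximum of the pieces with $s\le\pi(\xi)$. It depends only on the *revealed* vectors $\omega_{\xi,s}$ with $s\le\pi(\xi)$.

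The simulation answers a query $\theta$ of client $m$ as follows.

1. Compute the proximal point $\theta'$ of $\theta$ for $f_m^\pi$.
2. If a gate $\xi$ is open at $\theta'$, $\pi(\xi)<S$, and $m$ owns $\pi(\xi)+1$, increase $\pi(\xi)$ by one. Call the resulting counters $\pi^+$, whether or not they changed.
3. Compute the proximal point $\theta''$ of $\theta$ for $f_m^{\pi^+}$, and return the value and gradient of that envelope.

Each query advances at most one chain. Each chain advances at most once per round, since only the owner of its next index can advance it, and that client does not own the index after.

Let $\mathcal Q$ be the event that each proximal point computed is quiet for all vectors beyond the counters used to compute it, and that the output is quiet for all vectors never revealed. Each such point depends on the hidden vectors only through those revealed to the party computing it. The same is true of each decision to reveal a vector. Conditionally on these vectors, the arrivals and the algorithm's random seed, the remaining vectors are still independent and uniform. Chebyshev's inequality and a union bound give
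$$\Pr(\mathcal Q^c)\le\frac{(4ET+1)|\Xi|S}{\mu^2d_0}\le\frac14$$
for a suitable $d_0$. Since $|\Xi|\le T^r$, the dimension is polynomial in $T$ and $E$.

**On $\mathcal Q$ the simulation is exact.** Consider a point that is quiet for all vectors beyond $\pi$. The definition of $R$ gives $A^m_{\xi,s}\le A^m_{\xi,\pi(\xi)}$ for every $s>\pi(\xi)$. This has three consequences.

- An omitted mask piece is at most the mask piece of index $\pi(\xi)$.
- An omitted gated piece exceeds that mask piece by at most $2\Delta-Q(u-u^\xi)$.
- If $m$ owns $\pi(\xi)$, an omitted gated piece is at most the gated piece of index $\pi(\xi)$.

So $f_m\le f_m^\pi+2\Delta$ at such a point. Moreover, $f_m=f_m^\pi$ there unless the condition of step 2 holds at that point.

If step 2 changes nothing, we conclude that $f_m(\theta'')=f_m^{\pi^+}(\theta'')$. Suppose instead that it advances chain $\xi$. Let $G\le G^+$ be the proximal objectives in steps 1 and 3. By strong convexity,
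$$G(\theta')+\tfrac12\|\theta''-\theta'\|^2\le G(\theta'')\le G^+(\theta'')\le G^+(\theta')\le G(\theta')+2\Delta .$$
As $\zeta_i\le1$, this gives $Q(u''-u')\le2\Delta$. By (10) and the triangle inequality for $\sqrt Q$, no gate other than $\xi$ is open at $\theta''$. Client $m$ owns $\pi^+(\xi)$, so again $f_m(\theta'')=f_m^{\pi^+}(\theta'')$.

In both cases, since $f_m^{\pi^+}\le f_m$ everywhere, $\theta''$ is also the proximal point for $f_m$. The answer is therefore correct. By induction over the queries, the real and simulated runs coincide on $\mathcal Q$.

**Counting progress.** The simulated run through round $T-k$ is determined by the hidden vectors, the seed and the arrivals so far. It advances at most $2E$ chains in that round. Let $Y$ be the number of advances of the realized chain in the first $T-K$ rounds. By (9) and (7),
$$\mathbb EY\le\sum_{k=K}^{T-1}\frac{2E\,4^rK}{\bar Ek}\le\frac K2 .$$
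Hence $Y<K$ with probability at least $1/2$. The last $K$ rounds add at most $K$ advances, so in this case $\omega_{\xi,S}$ is never revealed.

With probability at least $1/4$, this event and $\mathcal Q$ both hold. The output then has suboptimality at least $\Delta/4$ for $W_\xi$. The average true error is thus at least $\Delta/(256M^2)$, and some fixed losses and arrival sequence attain at least this average. Now apply (6). ∎

### A.3 Proof of Lemma 4.3

Write $H=h\circ\mathbf F$, where $h(v)=\langle\beta,v\rangle+\frac\zeta2\|Pv-w\|^2$. In every window $\zeta\le1/(8M^2)$. On $[0,1]^M$ we therefore have $|\partial_mh-\beta_m|\le4r\zeta\le1/(2M)$. By (1), $\nabla h$ is a probability vector there. In particular $h$ is nondecreasing in each coordinate, and $H$ is convex on $\Theta$.

The set
$$\mathcal V=\{v\in[0,1]^M:\ v\ge\mathbf F(\theta)\text{ coordinatewise for some }\theta\in\Theta\}$$
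is compact and convex. By monotonicity, $\min_{\mathcal V}h=\min_\Theta H$. Let $v^*$ minimize $\langle n,\cdot\rangle$ on $\mathcal V$, so that $\langle n,v^*\rangle=\min_\Theta F_n$. Put
$$G(v)=\langle n,v-v^*\rangle,\qquad U=\{Pv:\ v\in\mathcal V,\ G(v)\le\epsilon\}\subseteq[-1,1]^r.$$
The set $U$ is compact and convex, and does not depend on the window.

Up to an additive constant,
$$h(v)=G(v)+\tfrac\zeta2\|Pv-w'\|^2,\qquad w'=w+(n_m-\beta_m)_{m=2}^M/\zeta.$$
By (1), $w'$ is uniform on a cube of side $6$ that contains $[-2,2]^r$.

**A sufficient condition.** We claim that the trial is $\epsilon$-good if
$$w'=\bar u+a/\zeta,\quad\text{with }\bar u\in U\text{ and }\sup_{u,u'\in U}\langle a,u-u'\rangle\le\epsilon/2. \tag{12}$$
Write $\bar u=P\bar v$ with $\bar v\in\mathcal V$ and $G(\bar v)\le\epsilon$. For $\theta\in\Theta$, let $v=\mathbf F(\theta)$ and $\delta=H(\theta)-\min_\Theta H$. Expanding $h(v)\le h(\bar v)+\delta$ gives
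$$G(v)\le\epsilon+\delta+\langle a,Pv-P\bar v\rangle .$$
There is nothing to prove if $G(v)\le\epsilon$. Otherwise write $G(v)=t\epsilon$ with $t>1$. The points $v^*+(v-v^*)/t$ and $v^*+(\bar v-v^*)/t$ are both mapped into $U$ by $P$. So the inner product is at most $t\epsilon/2=G(v)/2$. Hence $G(v)\le2\epsilon+2\delta$, as claimed.

**Its probability.** By John's theorem, applied in the affine hull of $U$, there are $u_0\in U$ and a possibly degenerate centered ellipsoid $\mathcal E$ with $u_0+\mathcal E\subseteq U\subseteq u_0+r\mathcal E$. Let $\sigma_i\ge0$ be its semi-axes, and set $x_i=1/\sigma_i$. In the principal axes of $\mathcal E$, consider the box centered at $u_0$ with half-sides
$$\frac1{4r^2}\min\Big\{1,\max\Big\{\sigma_i,\frac{\epsilon}{\zeta\sigma_i}\Big\}\Big\}.$$
This box lies in $[-2,2]^r$.

Let $w'$ be in the box. Assign coordinate $i$ of $w'-u_0$ to $\bar u-u_0$ if $\sigma_i\ge\epsilon/(\zeta\sigma_i)$, and to $a/\zeta$ otherwise. Then $\bar u\in u_0+\mathcal E$, and the supremum in (12) is at most $\sum_i2r\sigma_i|a_i|\le\epsilon/2$. So (12) holds throughout the box. The probability of the box is $(12r^2)^{-r}/I(\zeta/\epsilon)$. ∎

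### A.4 Proof of Theorem 4.4

If $K<4M$, the claim follows from $\epsilon_{\rm true}\le1$. Otherwise $c_M\kappa\le K\le\kappa$. We cap $E$ at $T^{M-1}$, which does not change $\kappa$.

**Accuracy of one trial.** We use the following result of Lan (2012). Let a function be convex and $L$-smooth on the unit ball, with unbiased stochastic gradients of variance at most $\sigma^2$. Then $K$ accelerated steps, all querying inside the ball, give expected suboptimality at most $C(L/K^2+\sigma/\sqrt K)$.

Here $\nabla H=\sum_m\partial_mh(\mathbf F)\nabla F_m$, and $\nabla h$ is affine with coefficients bounded by $C_M$. So $H$ is $C_M$-smooth on $\Theta$. Estimate $\mathbf F(\theta)$ from one round's batches and the $\nabla F_m(\theta)$ from the next round's. By independence, the resulting estimate of $\nabla H(\theta)$ is unbiased, with variance at most $C_M/b$. Each trial uses one query per client per round. Conditionally on all reference points, it ends with
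$$\mathbb EH(\theta)-\min_\Theta H\le C_M\big(K^{-2}+(bK)^{-1/2}\big). \tag{13}$$

**Existence of a good trial.** The values of $\zeta$ double from $\zeta_{\min}=12K/T$ to some $\zeta_{\max}\in(\frac1{16M^2},\frac1{8M^2}]$. The window with parameter $\zeta$ has $E\zeta/\zeta_{\min}$ trials.

Fix $\epsilon\in[K^{-2},\zeta_{\max}]$, and put $X_0=\zeta_{\min}/\epsilon$ and $X_1=\zeta_{\max}/\epsilon$. Apply Lemma 4.1(i) to the $x_i$ of Lemma 4.3. Round the resulting $x$ down to an available value of $\zeta/\epsilon$. As $I$ is nondecreasing, the expected number of $\epsilon$-good trials in that window is at least
$$\frac{(12r^2)^{-r}E}{2\,\Gamma(X_0,X_1)}\ \ge\ c_M\min_{2\le p\le M}\Big(\frac{T^pE^2}{K^{3p-2^{p+1-M}}}\Big)^{1/2}(\epsilon K^2)^{p/2-2^{p-M-1}}\ \ge\ c_MK\sqrt\epsilon .$$
The last step uses $K\le\kappa$ and $p/2-2^{p-M-1}\ge1/2$.

Let $\epsilon_0\le1$ be the least $\epsilon\ge0$ for which some trial is $\epsilon$-good. The reference points are independent, so $\Pr(\epsilon_0>\epsilon)\le\exp(-c_MK\sqrt\epsilon)$. After decreasing $c_M$, this extends to all $\epsilon\in[K^{-2},1]$ by monotonicity. Integration gives $\mathbb E\epsilon_0\le C_M/K^2$.

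The trial attaining $\epsilon_0$ is determined by the reference points. By (13), its model has true error at most $C_M(K^{-2}+(bK)^{-1/2})$.

**Selection.** There are at most $ET\le T^M$ trials. Each model is evaluated on at least $bK$ fresh samples per client. By Hoeffding's inequality, the expected largest error among the estimates of $F_n$ is at most $C_M\sqrt{L_T/(bK)}$. Selecting the smallest estimate costs at most twice this amount. ∎

## Appendix B: Case Study

### B.1 An Anchored Solver

Write $D_H(\theta,y)=H(\theta)-H(y)-\langle\nabla H(y),\theta-y\rangle$. The next lemma adapts the analysis of Allen-Zhu (2017).

**Lemma B.1.** *Let $H$ be convex and $1$-smooth, let $\tilde\theta\in\Theta$, and put $\delta=H-\min_\Theta H$. Suppose unbiased gradient estimates at any $y\in\Theta$ have variance at most $\nu D_H(\tilde\theta,y)$. Then $k\ge4$ such estimates suffice to compute $\theta_k\in\Theta$ with*
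$$\mathbb E\delta(\theta_k)\le\delta(\tilde\theta)/10+36/k^2+120\nu/k.$$

*Proof.* Put $\tau=3/k$, $\tau'=\tau/20$, $\lambda=1-\tau-\tau'$ and $\eta=\min\{1/(2\tau),1/(20\nu)\}$. Starting from $\theta_0=w_0=\tilde\theta$, iterate
$$y_i=\tau w_{i-1}+\tau'\tilde\theta+\lambda\theta_{i-1},\qquad w_i=\Pi_\Theta(w_{i-1}-\eta g_i),\qquad\theta_i=\tau w_i+\tau'\tilde\theta+\lambda\theta_{i-1},$$
where $g_i$ is the gradient estimate at $y_i$.

Let $\theta^*$ minimize $H$ on $\Theta$. Put $d_i=w_i-w_{i-1}$ and $R_i=\|w_i-\theta^*\|^2\le4$. Smoothness and convexity give
$$\delta(\theta_i)\le\lambda\delta(\theta_{i-1})+\tau'\delta(\tilde\theta)-\tau'D_H(\tilde\theta,y_i)+\tau\langle\nabla H(y_i),w_i-\theta^*\rangle+\tfrac{\tau^2}2\|d_i\|^2 .$$
The projection inequality, unbiasedness and Young's inequality give
$$\mathbb E\langle\nabla H(y_i),w_i-\theta^*\rangle\le\mathbb E\Big[\frac{R_{i-1}-R_i}{2\eta}-\frac{\|d_i\|^2}{4\eta}+\eta\nu D_H(\tilde\theta,y_i)\Big].$$
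By the choice of $\eta$, the terms in $\|d_i\|^2$ and $D_H$ have nonpositive total coefficients. Hence
$$\mathbb E\delta(\theta_i)\le\lambda\,\mathbb E\delta(\theta_{i-1})+\tau'\delta(\tilde\theta)+\frac\tau{2\eta}\mathbb E(R_{i-1}-R_i).$$
Summation by parts gives $\sum_i\lambda^{k-i}(R_{i-1}-R_i)\le4$. Unrolling the recursion yields $\mathbb E\delta(\theta_k)\le(e^{-3}+\frac1{21})\delta(\tilde\theta)+2\tau/\eta$, which implies the claim. ∎

### B.2 Proof of Theorem 5.1

Put $\epsilon=16T^{-2/3}+\sqrt{L_T/(MbT)}$. We may assume $\epsilon\le1/2$. Run one stage for each $j\ge1$ with $2^{-j}\ge\epsilon$. Stage $j$ starts after round $t_j=T-\lfloor2^{1-j}T\rfloor$ and uses $4k_j$ rounds, where $k_j=\lfloor2^{-j}T/4\rfloor$. The stages are disjoint, and
$$k_j\ge\max\{4,2^{-j}T/8\},\qquad k_j^{-2}+(Mbk_j)^{-1}\le C2^{-j}. \tag{14}$$

A client computes a gradient difference on $b$ fresh samples by keeping them for two rounds. It also stores a vector $g_m$. Let $\tilde\theta_0=0$. In stage $j$, set $\beta=n^{(t_j)}$ and proceed as follows.

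1. If $j=1$, set $g_m$ to the average of $\nabla\ell(\tilde\theta_0;z)$ over $bk_1$ fresh samples. If $j\ge2$, add to $g_m$ the average of $\nabla\ell(\tilde\theta_{j-1};z)-\nabla\ell(\tilde\theta_{j-2};z)$ over $bk_j$ fresh samples.
2. Obtain $\tilde\theta_j$ from $k_j$ steps of Lemma B.1 with anchor $\tilde\theta_{j-1}$. At a point $y$, use the estimate
$$\sum_m\beta_m\Big(g_m+\frac1b\sum_z\big[\nabla\ell(y;z)-\nabla\ell(\tilde\theta_{j-1};z)\big]\Big),$$
where $z$ ranges over $b$ fresh samples of client $m$.

The algorithm returns the last $\tilde\theta_j$.

**One stage.** Let $e_j=\sum_m\beta_m(g_m-\nabla F_m(\tilde\theta_{j-1}))$, evaluated after step 1. Conditionally on the history up to that point, step 2 uses unbiased gradients of $H=F_\beta+\langle e_j,\cdot\rangle$. Assumption 3 implies
$$\mathbb E_{z\sim\mathcal P_m}\|\nabla\ell(\theta;z)-\nabla\ell(y;z)\|^2\le2D_{F_m}(\theta,y). \tag{15}$$
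Since $\beta_m\le2/M$, Lemma B.1 applies with $\nu=4/(Mb)$. By (1), $|H-F_n|\le4\cdot2^{-j}+\|e_j\|$ on $\Theta$. Let $\delta_j=\mathbb EF_n(\tilde\theta_j)-\min_\Theta F_n$. Using (14), we obtain
$$\delta_j\le\delta_{j-1}/10+C\big(2^{-j}+\mathbb E\|e_j\|\big). \tag{16}$$

**Error of the stored gradients.** The errors added to the $g_m$ are conditionally centered and independent across clients. They are therefore orthogonal across both clients and stages. The weights $\beta$ are deterministic and satisfy $\beta_m^2\le8n_m/M$.

Let $\theta^*$ minimize $F_n$ on $\Theta$. Then $D_{F_n}(\theta,\theta^*)\le F_n(\theta)-F_n(\theta^*)$ on $\Theta$. Splitting each gradient difference at $\theta^*$ and applying (15) gives
$$\mathbb E\|e_j\|^2\le\frac2{Mbk_1}+\sum_{i=2}^j\frac{32(\delta_{i-1}+\delta_{i-2})}{Mbk_i}. \tag{17}$$

**Induction.** We show that $\delta_j\le A2^{-j}$ for an absolute constant $A\ge1$. This holds for $j=0$. If it holds for all indices below $j$, then (14), (17) and $j\le2L_T$ give
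$$\mathbb E\|e_j\|^2\le CAL_T/(MbT)\le CA\,4^{-j}.$$
By (16), $\delta_j\le(A/5+C+C\sqrt A)2^{-j}$. This is at most $A2^{-j}$ for large enough $A$.

The last stage has $2^{-j}<2\epsilon$, and $N\le2MbT$. The theorem follows. ∎
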